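# When Does the Stein Bridge Stop Memorizing? Sharp Thresholds for Joint Training on a Finite Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein Bridging couples a Wasserstein generator to an energy model through a Stein discrepancy with weight $\lambda_2$. Trained alone on $n$ samples in $\mathbb R^d$, $d\ge3$, an unrestricted generator copies the data and has error $n^{-1/d}$, whereas a well-specified energy model has error $n^{-1/2}$. We determine how strong the bridge must be before the generator benefits. There are two thresholds. For $\lambda_2\ll\sqrt n$, the optimal generator is exactly the empirical measure. Beyond $\sqrt n$ it moves, but its error is asymptotically unchanged until $\lambda_2\asymp n^{(2r-1)/d}$ for a Matérn kernel of Sobolev order $r+1$, and until $\log\lambda_2\asymp n^{1/d}$ for an inverse multiquadric kernel. Both scales are sharp, and for Matérn kernels we find the order of the generator's displacement at every intermediate weight. For the Gaussian kernel, the second threshold depends on the data. It is $\log\lambda_2\asymp n^{2/d}$ for standard Gaussian data, and any nonzero smooth compactly supported perturbation of the energy ends memorization at $\log\lambda_2\asymp n^{1/d}\log n$.

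## 1 Introduction

Explicit and implicit generative models use a finite sample in different ways. An explicit model fits a density from a structured family, so it can be accurate while being hard to sample from. An implicit model is easy to sample from, but when it is flexible enough, its optimum is the training set [2, 27].

Wu, Gao and Zha [26] proposed *Stein Bridging* so that each model could make up for the other. Their objective fits both models to the data and adds a Stein discrepancy between them. For a generator that can represent every continuous distribution, they interpret this bridge as a regularizer of the two critics. Their analysis concerns the population distribution, where such a generator needs no help.

On a finite sample, the bridge is the only term that keeps this generator from copying the data. It is therefore natural to ask: *how large must the bridge weight be for the accuracy of the energy model to pass to the generator?* We answer this for the global minimizers of the joint objective with kernel Stein discrepancies. Appendix A reviews related work. Our contributions are as follows.

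i) We show that $\sqrt n$ is the threshold for exact copying. Below it, joint training returns the same two models as separate training.

ii) We bound the distance from the generator to the training set by the spectrum of the Stein kernel. For Matérn kernels, we prove a matching lower bound for all weights above $\sqrt n$.

iii) We locate the threshold for generalization for Matérn and inverse multiquadric kernels. For the Gaussian kernel used in [26], we show that no single scale marks the end of memorization for all data, and we identify the smallest and largest possible scales.

## 2 Background

We write $\mu f=\int f\,d\mu$, and $a_n\ll b_n$ when $a_n/b_n\to0$. The notation $Z_n\asymp_P b_n$ means that $Z_n/b_n$ and $b_n/Z_n$ are both $O_P(1)$. An event holds *w.h.p.* if its probability tends to one.

**Kernels.** Let $k(x,y)=\int e^{i\omega\cdot(x-y)}\kappa(\omega)\,d\omega$ be one of the following.

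- Matérn: $\kappa(\omega)=(1+|\omega|^2)^{-(r+1)}$, with $r>d/2+1$.
- Inverse multiquadric (IMQ): $k(x,y)=(1+|x-y|^2)^{-\beta}$, with $\beta>0$.
- Gaussian (RBF): $k(x,y)=e^{-|x-y|^2/2}$.

Let $\mathcal H$ be the space of vector fields with components in the reproducing kernel Hilbert space of $k$. Its squared norm is a constant multiple of $\int|\hat f|^2/\kappa$.

**Stein Discrepancy.** For a density $p_\theta$ with score $s_\theta=\nabla\log p_\theta$, set
$$\mathcal A_\theta f=\operatorname{div}f+s_\theta\cdot f,\qquad \xi_\theta(x)=s_\theta(x)k(x,\cdot)+\nabla_xk(x,\cdot).$$
Then $\mathcal A_\theta f(x)=\langle f,\xi_\theta(x)\rangle_{\mathcal H}$, and Stein's identity reads $P_\theta\xi_\theta=0$. As in [26], the kernel Stein discrepancy (KSD) [7, 15] is the squared quantity
$$\mathcal S(G,P_\theta)=\|G\xi_\theta\|_{\mathcal H}^2=\sup_{\|f\|_{\mathcal H}\le1}(G\mathcal A_\theta f)^2 .$$

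**Wasserstein Metric.** For a finite signed measure $\nu$ with a first moment, let
$$\|\nu\|_W=\sup\{\nu h:\ h(0)=0,\ \operatorname{Lip}h\le1\}.$$
The Wasserstein-1 metric between probability measures is $\mathcal W(\mu,\mu')=\|\mu-\mu'\|_W$.

## 3 Problem Formulation: Stein Bridging on a Sample

Let $P_n$ be the empirical measure of independent samples $X_1,\dots,X_n$ from $P$. We consider a setting that favors the bridge: the energy model is a correctly specified exponential family.

**Assumption 1.** We have $d\ge3$, and $P$ has a positive density $p$ with finite moments of all orders. The energy model is $p_\theta\propto p\,e^{\theta\cdot T}$, where $\theta$ ranges over a compact set $\Theta\subset\mathbb R^q$ containing $0$, and $Pe^{\theta\cdot T}<\infty$ on a neighborhood of $\Theta$. The functions $\log p,T_1,\dots,T_q$ are $C^2$ with bounded Hessians, and the fields $\nabla T_j$ are linearly independent.

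This assumption is in force throughout. Placing the true parameter at $0$ is only a choice of coordinates. We allow $q=0$, meaning that the energy is known. The data may, for example, be any finite Gaussian mixture with a common covariance.

For weights $\lambda_1\ge0$ and $\lambda_2>0$, which may depend on $n$, let $(\hat G,\hat\theta)$ be any minimizer of
$$\mathcal W(P_n,G)+\lambda_1\mathcal S(P_n,P_\theta)+\lambda_2\mathcal S(G,P_\theta)\tag{1}$$
over $\theta\in\Theta$ and probability measures $G$ with a first moment.

The training set has error $\mathcal W(P_n,P)\asymp_Pn^{-1/d}$ [8, 9]. We say that the generator

- *memorizes* if $\mathcal W(\hat G,P_n)=o_P(n^{-1/d})$, in which case $\mathcal W(\hat G,P)/\mathcal W(P_n,P)\to1$ in probability;
- *generalizes* if $\mathcal W(\hat G,P)=o_P(n^{-1/d})$, in which case this ratio tends to $0$.

**Remark 1.** Minimizers exist. The fields with Fourier transform in $C_c^\infty$ form a dense subspace $\mathcal D\subset\mathcal H$, and $\mathcal A_\theta f$ is bounded and continuous for $f\in\mathcal D$. Hence (1) is lower semicontinuous under weak convergence, and its sublevel sets are compact. It is also $\mathcal W$-continuous in $G$, so restricting to continuous distributions, as in [26], gives the same infimum.

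**Remark 2.** The minimum-KSD estimator [4] is within $O_P(n^{-1/2})$ of $P$ in $\mathcal W$ (Lemma 1). Memorization therefore cannot be blamed on a lack of information in the energy model.

**Comparison with Existing Works.** The dual formula in [26, Theorem 1] is derived by optimizing over $h=dG/dP_\theta-1$ without the constraint $h\ge-1$. We do not use it, because keeping $G$ nonnegative near an atomic measure is the main difficulty here. The closest quantitative results concern projecting a sample onto a fixed number of smooth moment constraints [6, 14], and improving its one-dimensional discrepancy by moving a few points [20]. Problem (1) requires the number of constraints to grow up to order $n$, with the remaining infinitely many features controlled as well. Table 1 summarizes the outcome.

*Table 1: Regimes of the bridge weight. The last column assumes $\lambda_1\gg n^{1/d}$ or $q=0$. The other columns hold for every $\lambda_1$.*

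| Kernel | $\hat G=P_n$ | Memorizes | Generalizes |
|---|---|---|---|
| Matérn | $\lambda_2\ll\sqrt n$ | $\lambda_2\ll n^{(2r-1)/d}$ | $\lambda_2\gg n^{(2r-1)/d}$ |
| IMQ | $\lambda_2\ll\sqrt n$ | $\log^+\lambda_2\ll n^{1/d}$ | $\log\lambda_2\gg n^{1/d}$ |
| RBF | $\lambda_2\ll\sqrt n$ | $\log^+\lambda_2\ll n^{1/d}\log n$ | $\log\lambda_2\gg n^{2/d}$ |
| RBF, Gaussian model | $\lambda_2\ll\sqrt n$ | $\log^+\lambda_2\ll n^{2/d}$ | $\log\lambda_2\gg n^{2/d}$ |

## 4 Theoretical Analysis

We first measure how far the bridge moves the generator, and then determine when the movement is useful. The proofs are in Appendices C–E.

### 4.1 Displacement from the Training Set

**Theorem 1.** *For each of the three kernels and any $\lambda_1\ge0$:*

*(a) If $\lambda_2\ll\sqrt n$, then w.h.p. $\hat G=P_n$ and $\hat\theta$ minimizes $\mathcal S(P_n,P_\theta)$.*

*(b) If $\lambda_2\gg\sqrt n$, then w.h.p. $\hat G\ne P_n$.*

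The Wasserstein term charges one unit per unit of transport, while the bridge pulls with a force of order $\lambda_2/\sqrt n$. In particular, the weights $\lambda_2\le1$ suggested in [26] have no effect on the unrestricted optimum for large $n$.

To go beyond this threshold, define
$$R_n=\mathcal W(P_n,\hat G)+\lambda_2\mathcal S(\hat G,P_{\hat\theta}).$$
Put $\zeta_j(x)=\nabla T_j(x)k(x,\cdot)$, so that $\xi_\theta=\xi_0+\sum_j\theta_j\zeta_j$, and let $\Xi=(\xi_0,\zeta_1,\dots,\zeta_q)$. Let $\tau(m)$ be the sum of all but the $m$ largest eigenvalues of the trace-class operator $P(\Xi\otimes\Xi)$. When $q=0$, these are the eigenvalues of the Stein kernel in $L^2(P)$.

**Theorem 2.** *For any weights and any sequence of integers $m=m_n\ge1$,*
$$R_n=O_P\Big(\frac{m^{1/2-1/d}}{\sqrt n}+\frac{\lambda_2\,\tau(m)}n\Big).$$

The first term is the cost of correcting the sample on the leading $m$ features. It is negligible compared with $n^{-1/d}$ whenever $m\ll n$. The bridge must therefore be sensitive to order $n$ features before it can help. For Matérn kernels, the bound is attained.

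**Theorem 3.** *For the Matérn kernel, any $\lambda_1\ge0$ and any $\lambda_2\gg\sqrt n$,*
$$\mathcal W(P_n,\hat G)\asymp_P\min\Big\{n^{-1/2}\big(\lambda_2/\sqrt n\big)^{\frac{d-2}{4r-2-d}},\ n^{-1/d}\Big\}.$$

### 4.2 Onset of Generalization

**Theorem 4.** *(a) For any $\lambda_1\ge0$, the generator memorizes if*
$$\lambda_2\ll n^{(2r-1)/d}\ \text{(Matérn)},\qquad\log^+\lambda_2\ll n^{1/d}\ \text{(IMQ)},\qquad\log^+\lambda_2\ll n^{1/d}\log n\ \text{(RBF)}.$$
*(b) Suppose that $\lambda_1\gg n^{1/d}$ or $q=0$. The generator generalizes if*
$$\lambda_2\gg n^{(2r-1)/d}\ \text{(Matérn)},\qquad\log\lambda_2\gg n^{1/d}\ \text{(IMQ)},\qquad\log\lambda_2\gg n^{2/d}\ \text{(RBF)}.$$

For the Matérn-$5/2$ kernel, for example, the threshold is $n^{1+2/d}$. Part (b) needs no log-concavity or dissipativity. It does not follow from smallness of the KSD alone, since Matérn and RBF discrepancies can fail to control even weak convergence when $d\ge3$ [11]. In our proof, the bridge controls the bulk of $\hat G$ and the Wasserstein term controls its tails.

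The two RBF conditions do not meet. The next result shows that neither can be improved.

**Theorem 5.** *Let $k$ be the RBF kernel.*

*(a) If every $P_\theta$ is Gaussian and $\log^+\lambda_2\ll n^{2/d}$, then the generator memorizes, for any $\lambda_1\ge0$.*

*(b) Let $q=0$ and $p\propto\exp(-|x|^2/2+U)$, where $U\in C_c^\infty$ is not identically zero. There are $c,C>0$ such that $\log\lambda_2\ge Cn^{1/d}\log n$ implies $\mathcal W(P_n,\hat G)\ge cn^{-1/d}$ w.h.p.*

Thus at $\log\lambda_2=n^{3/(2d)}$, the generator memorizes standard Gaussian data but does not memorize an arbitrarily small perturbation of it. The cause lies in the Stein operator. Many fields are annihilated by the Gaussian Stein operator, and the perturbed operator maps them to functions supported in $\operatorname{supp}U$. These functions can oscillate rapidly there without becoming large in the tails of $P$.

## 5 Conclusions and Discussions

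On a finite sample, the Stein bridge starts to move an unrestricted generator at weight $\sqrt n$, and starts to improve it only at a much larger weight. That weight is polynomial in $n$ for Matérn kernels and superpolynomial for the IMQ and RBF kernels. This suggests that gains observed at moderate weights come from restricted architectures or from the training dynamics.

**Limitations.** The results are asymptotic, in fixed dimension $d\ge3$ and at fixed bandwidth, and we report no experiments. They concern global minimizers and do not cover neural Stein critics. We do not know whether the condition on $\lambda_1$ in Theorem 4(b) is needed, or where a general Gaussian mixture lies between the two RBF scales. Theorem 5(b) establishes the end of memorization, which is weaker than generalization.

**Potential Societal Impacts.** A small Stein discrepancy to an accurate density model should not be taken as evidence that a generator has stopped reproducing its training data.

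## A Literature Reviews

### A.1 Memorization in Implicit Models

Arora et al. [2] observe that a Wasserstein objective permits overfitting, and that a weak critic cannot detect a lack of diversity. Yang and E [27] study memorization along a training trajectory. Stéphanovitch et al. [22] describe optimal Lipschitz generators on a finite sample. None of these works couples the generator to an explicit model. Minimizing (1) over $G$ is an infimal convolution, a construction studied for $f$-divergences in [5].

### A.2 Correcting a Sample

Wasserstein projections onto a fixed set of moment constraints converge at parametric rates [6, 14], and this extends to certain infinite families [18]. Smirnov and Vershynin [20] find the trade-off between points moved and Kolmogorov–Smirnov discrepancy on the line. Matching the leading eigenfunctions and bounding the rest by a spectral tail is familiar from kernel quadrature [12]. Here we also need the corrected measure to stay close to the given sample. Our Lemma 2 is a version of the multiscale argument in [8, 9], and the use of signed local test functions for lower bounds follows [1].

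### A.3 Stein Discrepancies and Wasserstein Distances

Smoothing a solution of the Stein equation in order to bound a distance by a KSD is the method of [11, 13]; see [25] for other kernel norms. The Wasserstein bounds in [13] use modified kernels and dissipative targets. We apply the method only locally. The antisymmetric construction of fields annihilated by a Stein operator is standard in nonreversible sampling [16].

## B Background Results

We use Sion's minimax theorem [19], standard symmetrization and moment inequalities, and the following published results.

**(F1) Pierce's lemma** [17, Chapter 5]. Let $1\le b<b'$ and $M\ge1$, and let $\mu$ be a probability measure on $\mathbb R^d$. Some set $\mathcal C$ of at most $M$ points satisfies $\|\operatorname{dist}(\cdot,\mathcal C)\|_{L^b(\mu)}\le C_{d,b,b'}\|x\|_{L^{b'}(\mu)}M^{-1/d}$.

**(F2) Covering numbers** [24, Theorem 2.6.7]. Suppose a function class has envelope $\ell$, and its subgraphs have VC dimension at most $v\ge1$. For any probability measure $\mu$ and $0<\varepsilon<1$, it has an $\varepsilon\|\ell\|_{L^2(\mu)}$-net in $L^2(\mu)$ of size at most $(C/\varepsilon)^{Cv}$.

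**(F3) Majorizing measures** [23, Chapter 2]. For $\mathsf Y\subset\mathbb R^n$, let $\gamma_2(\mathsf Y)=\inf\sup_{y\in\mathsf Y}\sum_{j\ge0}2^{j/2}\operatorname{dist}(y,\mathsf Y_j)$, where the infimum is over sets with $|\mathsf Y_0|=1$ and $|\mathsf Y_j|\le2^{2^j}$. Up to universal constants, $\gamma_2(\mathsf Y)$ equals $\mathbb E\sup_{y\in\mathsf Y}\langle\Gamma,y\rangle$ for a standard Gaussian vector $\Gamma$.

**(F4) Bogovskii's theorem** [10, Section III.3]. Let $B$ be a ball and $1<b<\infty$. If $h\in W_0^{1,b}(B)$ has integral zero, then $h=\operatorname{div}F$ for a field $F\in W_0^{2,b}(B)$ with $\|F\|_{W^{2,b}}\le C_{B,b}\|h\|_{W^{1,b}}$.

**(F5) Simultaneous approximation** [3]. For a cube $I$, a function $h\in C_c^2$ and $D\ge1$, some polynomial $\Pi$ of degree at most $D$ satisfies $\|h-\Pi\|_{C^1(I)}\le C_I\|h\|_{C^2}/D$.

Below, the constants $c,C$ may depend on the kernel and the model, but not on $n$ or the weights. All bounds hold simultaneously for all minimizers of (1).

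## C Auxiliary Lemmas

### C.1 Reduction to a Fitted Energy Model

Let $\tilde\theta$ minimize $\mathcal S(P_n,P_\theta)$, and put $Q=P_{\tilde\theta}$. Since $P\xi_0=0$, we have $\mathcal S(P_n,Q)\le\|P_n\xi_0\|^2=O_P(1/n)$. Comparing $(\hat G,\hat\theta)$ with $(G,\tilde\theta)$ in (1) gives, for every $G$ and every $\lambda_1$,
$$R_n\le\mathcal W(P_n,G)+\lambda_2\mathcal S(G,Q).\tag{2}$$
Stein's identity for $Q$ also gives
$$\mathcal S(G,Q)=\|(G-Q)\xi_{\tilde\theta}\|^2\le C\|(G-Q)\Xi\|^2.\tag{3}$$

**Lemma 1.** *W.h.p., for all $G$ and $\theta$,*
$$|\theta|\le C\big(\mathcal W(P_n,G)+\mathcal S(G,P_\theta)^{1/2}+\|P_n\xi_0\|\big).$$
*Moreover, $\Delta_n:=\int|x|\,d|Q-P|=O_P(n^{-1/2})$.*

*Proof.* The integrable fields $p\nabla T_j$ are linearly independent, so there are $f_1,\dots,f_q\in\mathcal D$ with $P(\nabla T_j\cdot f_i)=\delta_{ij}$. Then $P_n\mathcal A_\theta f_i=P_n\mathcal A_0f_i+(M_n\theta)_i$, where the matrix $M_n$ tends to the identity almost surely. The functions $\mathcal A_\theta f_i$ are Lipschitz uniformly in $\theta$. Hence $|P_n\mathcal A_\theta f_i|\le C\mathcal W(P_n,G)+C\mathcal S(G,P_\theta)^{1/2}$, which proves the first claim.

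Taking $G=P_n$ gives $\tilde\theta=O_P(n^{-1/2})$. Since $Pe^{c|T|}<\infty$ for some $c>0$, we have $\int|x|\,|p_\theta-p|\le C|\theta|$ near $0$. ∎

Taking $G=Q$ in (2) now yields
$$R_n\le\mathcal W(P_n,P)+O_P(n^{-1/2}).\tag{4}$$

### C.2 A Nonnegative Correction of the Sample

**Lemma 2.** *Let $\mu$ be a probability measure with $A=\|x\|_{L^3(\mu)}<\infty$ and empirical measure $\mu_n$. For each $m\ge1$ there is a Borel map $\pi$ with at most $4^dm$ values such that $\ell(x)=|x-\pi(x)|$ satisfies*
$$\ell(x)\le|x|,\qquad\|\ell\|_{L^2(\mu)}\le C_dAm^{-1/d},\qquad\mathbb E\,\mathcal W(\pi_\#\mu_n,\pi_\#\mu)\le C_dAm^{1/2-1/d}n^{-1/2}.$$
*In particular, taking $m=n$ gives $\mathbb E\,\mathcal W(\mu_n,\mu)\le C_dAn^{-1/d}$.*

*Proof.* By (F1), choose sets $\mathcal C_j\ni0$ with $|\mathcal C_j|\le4^{jd}$ and $\|\operatorname{dist}(\cdot,\mathcal C_j)\|_{L^2(\mu)}\le A'4^{-j}$, where $A'=C_dA$. Let $c_j$ be a nearest-point map onto $\mathcal C_j$, and let $J\ge0$ be minimal with $4^{Jd}\ge m$. Put $\pi=\pi_J=c_J$, and $\pi_j=c_j\circ\pi_{j+1}$ for $j<J$, so that $\pi_0=0$. We have
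$$|x-\pi_jx|\le2|x-\pi_{j+1}x|+\operatorname{dist}(x,\mathcal C_j).$$
Downward induction gives $\|x-\pi_jx\|_{L^2(\mu)}\le2A'4^{-j}$.

For 1-Lipschitz $h$,
$$(\mu_n-\mu)(h\circ\pi_j-h\circ\pi_{j-1})\le\sum_{y\in\mathcal C_j}|y-c_{j-1}y|\,\big|(\mu_n-\mu)(\pi_j=y)\big|.$$
By Cauchy–Schwarz, the right side has expectation at most
$$n^{-1/2}|\mathcal C_j|^{1/2}\|\pi_j-\pi_{j-1}\|_{L^2(\mu)}\le CA'n^{-1/2}4^{j(d/2-1)}.$$
Sum over $1\le j\le J$, using $d\ge3$. ∎

**Lemma 3.** *Let $V$ be a space of Borel functions of dimension at most $m$, and let $\Psi$ be a continuous map from $\mathbb R^d$ into a separable Hilbert space. Suppose that both are deterministic and have at most linear growth; they may depend on $n$. Then there is a random probability measure $G$ with $Gv=Qv$ for all $v\in V$ and*
$$\mathcal W(P_n,G)=O_P(m^{1/2-1/d}n^{-1/2}),\qquad\|(G-Q)\Psi\|^2=O_P(P\|\Psi\|^2/n).$$

*Proof.* Take $\pi,\ell$ from Lemma 2 with $\mu=P$. Add the indicators of the fibers of $\pi$ to $V$, so that $1\in V$ and $\dim V\le Cm$. Let $\sigma^2=P\|\Psi\|^2$ and $t=m^{1/2-1/d}/\sigma$. If $\sigma=0$, then $\Psi\equiv0$ and we take $t=1$. Define
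$$\mathcal U=\{v+\langle g,\Psi\rangle:v\in V,\ \|g\|\le t\},\qquad[u]=\max(-\ell,\min(u,\ell)),\qquad Y=\sup_{u\in\mathcal U}(P_n-P)[u].$$

*Step 1: duality.* Consider the nonnegative measures $G=aP_n+a'Q$, where $a$ and $a'$ take values in $[0,1]$. The pairs $(a,a')$ form a convex, weak-$*$ compact subset of $\mathbb R^n\times L^\infty(Q)$. The expression
$$P_n((1-a)\ell)+Q(a'\ell)+(G-Q)u$$
is affine and continuous in $(a,a')$ and in $(v,g)$ separately. By Sion's theorem and pointwise minimization, its min–sup equals
$$\sup_{u\in\mathcal U}\big\{P_n\min(u,\ell)-Q\max(u,-\ell)\big\}\le\sup_{u\in\mathcal U}(P_n-Q)[u]\le Y+\Delta_n.$$
This is finite and $V$ is a linear space, so a minimizing $G$ agrees with $Q$ on $V$. In particular, $G$ is a probability measure and $\pi_\#G=\pi_\#Q$. It also satisfies
$$\int\ell\,d|G-P_n|+t\|(G-Q)\Psi\|\le Y+\Delta_n.$$
Split a 1-Lipschitz $h$ with $h(0)=0$ as $(h-h\circ\pi)+h\circ\pi$. Since $|h-h\circ\pi|\le\ell$ and $|h\circ\pi|\le2|x|$, we obtain
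$$\mathcal W(P_n,G)+t\|(G-Q)\Psi\|\le Y+\mathcal W(\pi_\#P_n,\pi_\#P)+3\Delta_n.$$
By Lemmas 1 and 2, it remains to prove $\mathbb EY\le Cm^{1/2-1/d}n^{-1/2}$.

*Step 2: chaining.* Condition on the sample, and identify functions with their vectors of values in $\mathbb R^n$. Put
$$L^2=\sum_i\ell(X_i)^2,\qquad\mathsf Y=\{\langle g,\Psi\rangle:\|g\|\le t\},\qquad\mathsf Z=\{[u]:u\in\mathcal U\}.$$
By (F3), $\gamma_2(\mathsf Y)\le Ct(\sum_i\|\Psi(X_i)\|^2)^{1/2}$.

Fix $y\in\mathbb R^n$. The subgraph of $[v+y]$ is obtained from $\{(i,z):z-y_i<v(X_i)\}$ by intersecting with one fixed set and adding another. As $v$ ranges over $V$, these sets have VC dimension at most $\dim V+1$. By (F2), $\{[v+y]:v\in V\}$ therefore has a net of size at most $2^{2^j}$ and radius $CL\,2^{-c2^j/m}$.

Take sets $\mathsf Y_j$ that are nearly optimal for $\gamma_2(\mathsf Y)$. Let $\mathsf Z_0=\{0\}$, and let $\mathsf Z_{j+1}$ be the union of the above nets over $y\in\mathsf Y_j$. Then $|\mathsf Z_{j+1}|\le2^{2^{j+1}}$. Clipping is a contraction, so
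$$\operatorname{dist}([v+y],\mathsf Z_{j+1})\le\operatorname{dist}(y,\mathsf Y_j)+CL\,2^{-c2^j/m}.$$
Summing gives $\gamma_2(\mathsf Z)\le C\gamma_2(\mathsf Y)+CL\sqrt m$. Gaussian symmetrization and (F3) now yield
$$\mathbb EY\le Cn^{-1/2}\big(t\sigma+\sqrt m\,\|\ell\|_{L^2(P)}\big)\le Cm^{1/2-1/d}n^{-1/2}.\qquad∎$$

### C.3 Localization

For small $\varepsilon\in(0,1/2)$, fix $\chi\in C_c^\infty$ with $0\le\chi\le1$, $\chi=1$ on $\{|x|\le1/\varepsilon\}$, and $|x||\nabla\chi|\le\varepsilon$. A slowly decreasing function of $\log|x|$ has these properties. Put $t_n=\|(1-\chi)(P_n-P)\|_W$.

**Lemma 4.** *(a) For every $\nu$, $\ \|\chi\nu\|_W+\|(1-\chi)\nu\|_W\le(1+2\varepsilon)\|\nu\|_W$.*

*(b) $\sup_nn^{1/d}\,\mathbb Et_n\to0$ as $\varepsilon\to0$.*

*(c) If $G\chi=Q\chi$, then $G^\chi=\chi G+(1-\chi)Q$ is a probability measure, and*
$$\mathcal W(P_n,G^\chi)\le2\mathcal W(P_n,G)+t_n+\Delta_n.$$

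*Proof.* If $h_1,h_2$ are 1-Lipschitz and vanish at $0$, then $|h_1-h_2|\le2|x|$. Hence $\chi h_1+(1-\chi)h_2$ is $(1+2\varepsilon)$-Lipschitz, which proves (a).

The 2-Lipschitz function $(1-\chi)h_2$ is unchanged by composition with $x\mapsto x\mathbf 1_{|x|>1/\varepsilon}$. Apply Lemma 2 to the image of $P$ under this map, whose third moment tends to zero. This proves (b).

Part (c) follows from (a) and $G^\chi-P_n=\chi(G-P_n)+(1-\chi)(Q-P_n)$. ∎

### C.4 Approximation of the Stein Features

**Lemma 5.** *For the Matérn kernel, $\tau(m)\le Cm^{1-2r/d}$. For the other two kernels, any ball $B$ and any integer $D\ge1$, there is a subspace $F$ of dimension at most $C_BD^d$ with*
$$\sup_{x\in B}\operatorname{dist}(\Xi(x),F)^2\le C_Be^{-D}\ \text{(IMQ)},\qquad\sup_{x\in B}\operatorname{dist}(\Xi(x),F)^2\le C_B/D!\ \text{(RBF)}.$$

*Proof.* Identify $k(x,\cdot)$ with $e^{i\omega\cdot x}\in L^2(\kappa)$. Each scalar component of $\Xi(x)$ is then $\alpha(x)e^{i\omega\cdot x}$ or $(\alpha(x)+i\omega_j)e^{i\omega\cdot x}$, with $\alpha$ real and $|\alpha(x)|\le C(1+|x|)$.

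Given a finite set $\mathcal C$ and $N\in(0,\infty]$, let $F$ be spanned in each component by $\mathbf 1_{|\omega|\le N}(i\omega)^{\mathbf j}e^{i\omega\cdot y}$, for $y\in\mathcal C$ and multi-indices $|\mathbf j|\le D$. Its dimension is at most $CD^d|\mathcal C|$. Taylor expansion about the nearest $y$ gives, with $\ell=\operatorname{dist}(x,\mathcal C)$,
$$\operatorname{dist}(\Xi(x),F)^2\le C(1+|x|)^2\int(1+|\omega|^2)\Big(\mathbf 1_{|\omega|\le N}\frac{(\ell|\omega|)^{2D}}{D!^2}+\mathbf 1_{|\omega|>N}\Big)\kappa(\omega)\,d\omega.$$

For the Matérn kernel, fix $D>r$. By (F1), choose at most $N^d$ points with $\|\ell\|_{L^{4D}(P)}\le C/N$. The $P$-mean of the right side is then at most $CN^{d-2r}$. The claim follows because $\tau(m)=\min_{\dim F\le m}P\operatorname{dist}(\Xi,F)^2$.

For the other kernels, take $N=\infty$. The IMQ spectral density is proportional to $|\omega|^{\beta-d/2}K_{d/2-\beta}(|\omega|)$, where $K$ is the modified Bessel function. Thus
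$$\kappa(\omega)\ge ce^{-2|\omega|},\qquad\int e^{|\omega|/2}\kappa<\infty.\tag{5}$$
Hence $\int(1+|\omega|^2)|\omega|^{2D}\kappa\le C_0^DD!^2$. For the RBF kernel, the same integral is at most $C_0^DD!$. In both cases, take a fixed net $\mathcal C$ of $B$ with $\ell^2\le1/(eC_0)$. ∎

### C.5 Local Fluctuations

**Lemma 6.** *Let $N\to\infty$ with $N\le n^{1/d}$. Suppose that $N^d$ deterministic functions $u_z$ have disjoint supports and satisfy $Pu_z=0$, $|u_z|\le C/N$ and $Pu_z^2\ge cN^{-d-2}$. Then w.h.p.*
$$\sum_z|P_nu_z|\ge c'N^{d/2-1}n^{-1/2}.$$

*Proof.* Let $Z=nP_nu_z$ and $v=\mathbb EZ^2\ge cnN^{-d-2}\ge cN^{-2}$. Then $\mathbb EZ^4\le3v^2+Cv/N^2\le Cv^2$, so Hölder's inequality gives $\mathbb E|Z|\ge c\sqrt v$. The sum therefore has mean at least $cN^{d/2-1}n^{-1/2}$.

Changing one observation changes the sum by at most $C/(nN)$. By the Efron–Stein inequality, its variance is at most $C/(nN^2)$. Chebyshev's inequality completes the proof. ∎

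## D Proofs of Results in Section 4.1

### D.1 Proof of Theorem 2

Let $F$ be spanned by the leading $m$ eigenvectors of $P(\Xi\otimes\Xi)$. Apply Lemma 3 with $V=\{\langle e,\Xi\rangle:e\in F\}$ and with $\Psi$ the projection of $\Xi$ onto $F^\perp$. Then $(G-Q)\Xi=(G-Q)\Psi$ and $P\|\Psi\|^2=\tau(m)$. The result follows from (2) and (3). ∎

### D.2 Proof of Theorem 1

(a) Taking $G=P_n$ in (2) gives $R_n=O_P(\lambda_2/n)$. Hence $\hat\theta=O_P(n^{-1/2})$ by Lemma 1. Put
$$g=P_n\xi_{\hat\theta}=P_n\xi_0+\sum_j\hat\theta_jP_n\zeta_j .$$
We claim that $\operatorname{Lip}(\mathcal A_{\hat\theta}g)=O_P(n^{-1/2})$. The scores are uniformly Lipschitz, so it suffices to bound the suprema of $|g|$, $|\nabla g|$, $|\nabla^2g|$ and $|x||\nabla g|$. Since $\int(1+|\omega|^4)\kappa<\infty$, the first three are at most $C\|g\|_{\mathcal H}=O_P(n^{-1/2})$.

For the fourth, choose $b>d$ so large that $(1+|x|)|\nabla^jk(x,0)|\in L^b$ for $j=1,2,3$. This is possible for all three kernels. Set $\|f\|_*=\sum_i\|x_i\nabla f\|_{W^{1,b}}$, which controls $\sup|x||\nabla f|$ by Sobolev embedding. We have
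$$\|\xi_0(y)\|_*+\|\zeta_j(y)\|_*\le C(1+|y|)^2.$$
Thus $\|P_n\zeta_j\|_*=O_P(1)$. Since $P\xi_0=0$, the Marcinkiewicz–Zygmund inequality, applied pointwise and integrated, gives $\mathbb E\|P_n\xi_0\|_*^b\le Cn^{-b/2}$. This proves the claim.

By convexity of the squared norm, every $G$ satisfies
$$\mathcal S(G,P_{\hat\theta})-\mathcal S(P_n,P_{\hat\theta})\ge2(G-P_n)\mathcal A_{\hat\theta}g\ge-2\operatorname{Lip}(\mathcal A_{\hat\theta}g)\,\mathcal W(P_n,G).$$
W.h.p. $2\lambda_2\operatorname{Lip}(\mathcal A_{\hat\theta}g)<1$, and then $P_n$ is the unique minimizer of (1) at $\theta=\hat\theta$. At $G=P_n$ the objective equals $(\lambda_1+\lambda_2)\mathcal S(P_n,P_\theta)$, which gives the statement about $\hat\theta$.

(b) Choose $m\to\infty$ with $m^{1/2-1/d}\ll\lambda_2/\sqrt n$. Since $\tau(m)\to0$, Theorem 2 gives $R_n=o_P(\lambda_2/n)$. On the event $\hat G=P_n$, we have $R_n\ge\lambda_2\mathcal S(P_n,Q)$. It therefore suffices to show that $n\mathcal S(P_n,Q)$ is bounded away from zero in probability.

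Choose a nonzero $f=\phi e_1\in\mathcal D$ with $P(\nabla T_j\cdot f)=0$ for all $j$. The function $\mathcal A_0f=\partial_1(p\phi)/p$ is not identically zero, because $p\phi$ is nonzero and integrable. Moreover,
$$\|f\|_{\mathcal H}\sqrt{n\mathcal S(P_n,Q)}\ge\sqrt n\,|P_n\mathcal A_{\tilde\theta}f|=\sqrt n\,|P_n\mathcal A_0f|+o_P(1).$$
The right side converges in law to the absolute value of a nondegenerate Gaussian. ∎

### D.3 Proof of Theorem 3

Let
$$N_*=\min\{(\lambda_2/\sqrt n)^{2/(4r-2-d)},\ n^{1/d}\},\qquad b_n=N_*^{d/2-1}n^{-1/2}.$$
Then $b_n$ is the claimed rate and $N_*\to\infty$.

*Upper bound.* If $N_*<n^{1/d}$, use Theorem 2 and Lemma 5 with $m=\lceil N_*^d\rceil$. Otherwise use (4). In either case $R_n=O_P(b_n)$. Since $\lambda_2\ge\sqrt nN_*^{2r-1-d/2}$, this and Lemma 1 also give
$$\mathcal S(\hat G,P_{\hat\theta})^{1/2}=O_P(N_*^{1-r}b_n),\qquad\hat\theta=O_P(b_n).\tag{6}$$

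*Lower bound.* Fix $\delta\in(0,1)$ and a nonzero $\phi\in C_c^\infty((0,1)^d)$. Let $N=\lfloor\delta N_*\rfloor$ and
$$f_z=N^{-2}\phi(Nx-z)e_1,\qquad z\in\{0,\dots,N-1\}^d.$$
The functions $u_z=\mathcal A_0f_z=N^{-1}(\partial_1\phi)(Nx-z)+O(N^{-2})$ satisfy the hypotheses of Lemma 6.

Put $f=\sum_z\operatorname{sign}(P_nu_z)f_z$. Then $\operatorname{Lip}(\mathcal A_\theta f)\le C$ and $|\mathcal A_\theta f-\mathcal A_0f|\le C|\theta|N^{-2}$. For integers $j\ge0$ we have $\|f\|_{H^j}\le CN^{j-2}$, so interpolation gives $\|f\|_{\mathcal H}\le CN^{r-1}$. Therefore, w.h.p.,
$$cN^{d/2-1}n^{-1/2}\le P_n\mathcal A_0f\le C\mathcal W(P_n,\hat G)+CN^{r-1}\mathcal S(\hat G,P_{\hat\theta})^{1/2}+C|\hat\theta|N^{-2}.$$
By (6),
$$\mathcal W(P_n,\hat G)/b_n\ge c\delta^{d/2-1}-\delta^{r-1}Z_n-o_P(1),$$
where $c$ and $Z_n=O_P(1)$ do not depend on $\delta$. Since $r>d/2$, choosing $\delta$ small makes the right side at least $c\delta^{d/2-1}/2$ with limiting probability as close to one as desired. ∎

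## E Proofs of Results in Section 4.2

### E.1 Proof of Theorem 4(a)

The Matérn case follows from Theorem 2 and Lemma 5. Write $\lambda_2=\alpha_nn^{(2r-1)/d}$ with $\alpha_n\to0$, and take $m=\lceil\delta n\rceil$ with $\delta\to0$ sufficiently slowly. Then
$$n^{1/d}R_n=O_P\big(\delta^{1/2-1/d}+\alpha_n\delta^{1-2r/d}\big)=o_P(1).$$

In the other cases, the hypothesis allows us to choose integers $D\ll n^{1/d}$ with $e^D\ge\lambda_2$ (IMQ) or $D!\ge\lambda_2$ (RBF). Fix $\varepsilon$, and take $F$ from Lemma 5 for a ball containing $\operatorname{supp}\chi$. Apply Lemma 3 with
$$V=\operatorname{span}\{\chi,\ \chi\langle e,\Xi\rangle:e\in F\},\qquad\Psi=\chi\operatorname{proj}_{F^\perp}\Xi.$$
Here $\dim V\ll n$ and $\lambda_2P\|\Psi\|^2\le C_\varepsilon$. Since $(G^\chi-Q)\Xi=(G-Q)\Psi$, (3) gives $\lambda_2\mathcal S(G^\chi,Q)=O_P(1/n)$. By (2) and Lemma 4(c), $R_n\le t_n+o_P(n^{-1/d})$. Let $\varepsilon\to0$ and use Lemma 4(b). ∎

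### E.2 Proof of Theorem 4(b)

Write $w_n=\mathcal W(P_n,P)$. Comparison with $(P,0)$ in (1) gives
$$\lambda_1\mathcal S(P_n,P_{\hat\theta})\le w_n+\lambda_1\mathcal S(P_n,P).$$
If $\lambda_1\gg n^{1/d}$, Lemma 1 with $G=P_n$ yields $\hat\theta=o_P(n^{-1/d})$. This is trivial if $q=0$. By (4),
$$\mathcal W(\hat G,P)\le2w_n+O_P(n^{-1/2}),\qquad\mathcal S(\hat G,P_{\hat\theta})=O_P(n^{-1/d}/\lambda_2).\tag{7}$$

*Step 1: the bulk.* Fix $\varepsilon$ so small that $P\chi\ge1/2$. Let $h$ be 1-Lipschitz with $h(0)=0$. Put $c_h=P(\chi h)/P\chi$ and $h_0=\chi(h-c_h)$. Then $Ph_0=0$ and $|c_h|\le2P|x|$. Since $\operatorname{Lip}\chi\le\varepsilon^2$,
$$(\hat G-P)(\chi h)\le\hat Gh_0+C\varepsilon^2\mathcal W(\hat G,P).\tag{8}$$

Apply (F4) to $ph_0$ with $b>d$, and divide the resulting field by $p$. This gives a field $f$, supported in a fixed ball, with $\mathcal A_0f=h_0$ and $\|f\|_{H^2}+\|f\|_{C^1}\le C_\varepsilon$. Its divergence $h_0-s_0\cdot f$ is also $C_\varepsilon$-Lipschitz.

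Let $\rho_1$ be a real Schwartz function of integral one whose Fourier transform is supported in the unit ball. Set $f_N=f*N^d\rho_1(N\cdot)$. Both $f_N-f$ and its divergence are bounded by $C_\varepsilon/N$. Hence
$$|\mathcal A_\theta f_N-h_0|\le C_\varepsilon(1+|x|)(N^{-1}+|\theta|),\qquad\|f_N\|_{\mathcal H}\le C_\varepsilon\Lambda(N),$$
where $\Lambda(N)=\sup_{|\omega|\le N}(1+|\omega|^2)^{-1}\kappa(\omega)^{-1/2}$.

For the three kernels, $\Lambda(N)$ is at most $CN^{r-1}$, $Ce^N$ (by (5)) and $Ce^{N^2/4}$, respectively. In each case, the hypothesis lets us choose $N\gg n^{1/d}$ with $\Lambda(N)^2\ll\lambda_2n^{-1/d}$. By (7), and since $\hat G|x|=O_P(1)$, we get $|\hat Gh_0|=o_P(n^{-1/d})$ uniformly in $h$. Thus (8) gives
$$a_n:=\|\chi(\hat G-P)\|_W\le C\varepsilon^2w_n+o_P(n^{-1/d}).$$

*Step 2: the tails.* Fitting the bulk uses almost all the transport that (4) allows. Indeed, the triangle inequality gives $\|\chi(\hat G-P_n)\|_W\ge w_n-t_n-a_n$. By Lemma 4(a) and (4),
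$$\|(1-\chi)(\hat G-P_n)\|_W\le2\varepsilon w_n+t_n+a_n+O_P(n^{-1/2}).$$
Consequently,
$$\mathcal W(\hat G,P)\le a_n+t_n+\|(1-\chi)(\hat G-P_n)\|_W\le C\varepsilon w_n+2t_n+o_P(n^{-1/d}).$$
Let $\varepsilon\to0$ and use Lemma 4(b). ∎

### E.3 Proof of Theorem 5(a)

We correct the sample on a grid, and then remove the low frequencies of the remaining error with a filter whose tails lie below those of $Q$. Choose $N\ll M\ll n^{1/d}$ with $\log^+\lambda_2+\log n\ll N^2$, and fix $\varepsilon$.

*Step 1: grid correction.* Let $\varphi_z$, $z\in M^{-1}\mathbb Z^d$, be the multilinear hat functions, which form a partition of unity. Apply Lemma 3 with $V=\operatorname{span}\{\chi\varphi_z\}$ and $\Psi=0$. Here $\dim V\le C_\varepsilon M^d\ll n$. The measure $\eta=G^\chi-Q=\chi(G-Q)$ has mass zero and satisfies
$$\eta\varphi_z=0,\qquad|\eta|\varphi_z\le2Q(\chi\varphi_z)\le CM^{-d},\qquad\|\eta\|_W=O_P(n^{-1/d}).\tag{9}$$
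By Lemma 4(c), $\mathcal W(P_n,G^\chi)\le t_n+o_P(n^{-1/d})$.

*Step 2: the filter.* By compactness of $\Theta$, there is $K$ with $e^{-K|x|^2/2}\le Cp_\theta(x)$ for all $x$ and $\theta$. Let $\rho_0$ be a real even Schwartz function with $\hat\rho_0=1$ on $\{|\omega|\le2\}$, and set
$$\rho(x)=N^d\rho_0(Nx)e^{-K|x|^2}.$$
Then $\hat\rho(\omega)=\mathbb E\,\hat\rho_0((\omega+\sqrt{2K}\,\Gamma)/N)$ for a standard Gaussian vector $\Gamma$. Hence $|1-\hat\rho|+|\nabla\hat\rho|$ is bounded everywhere, and is at most $Ce^{-cN^2}$ on $\{|\omega|\le N\}$. Also,
$$|\nabla\rho(x)|\le CN^{d+1}(1+N|x|)^{-d-1}e^{-K|x|^2}.\tag{10}$$

By (9),
$$(\rho*\eta)(x)=\sum_z\int\big(\rho(x-y)-\rho(x-z)\big)\varphi_z(y)\,d\eta(y).$$
In each nonzero term, $y$ and $z$ lie in a fixed ball, and $|y-z|\le\sqrt d/M\le1/N$ for large $n$. Using (9), (10) and $|x-y|^2\ge|x|^2/2-|y|^2$, we obtain
$$|(\rho*\eta)(x)|\le C_\varepsilon\frac NMe^{-K|x|^2/2}\sum_z\frac{(N/M)^d}{(1+N|x-z|)^{d+1}}\le\delta_n\,p_{\tilde\theta}(x),$$
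where $\delta_n=C'_\varepsilon N/M\to0$. It follows that
$$G'=Q+(1-\delta_n)(\eta-\rho*\eta)=(1-\delta_n)G^\chi+\big(\delta_nQ-(1-\delta_n)\rho*\eta\big)$$
is a probability measure.

*Step 3: transport cost.* If $h$ is 1-Lipschitz, then $h_1=\rho*h$ has Hessian bounded by $CN$, by (10). Its interpolation error $h_2=h_1-\sum_zh_1(z)\varphi_z$ is therefore $CN/M$-Lipschitz. By (9), $(\rho*\eta)h=\eta h_1=\eta h_2$. Hence $\|\rho*\eta\|_W\le C(N/M)\|\eta\|_W$, and so $\mathcal W(G',G^\chi)=o_P(n^{-1/d})$.

*Step 4: Stein discrepancy.* The score of $Q$ is affine. With $\nu=G'-Q$, this gives
$$\mathcal S(G',Q)\le C\int\big((1+|\omega|^2)|\hat\nu|^2+|\nabla\hat\nu|^2\big)e^{-|\omega|^2/2}\,d\omega.$$
Here $\hat\nu=(1-\delta_n)(1-\hat\rho)\hat\eta$ and $|\hat\eta|+|\nabla\hat\eta|\le C_\varepsilon$. Splitting the integral at $|\omega|=N$ gives $\mathcal S(G',Q)\le C_\varepsilon e^{-cN^2}$, so $\lambda_2\mathcal S(G',Q)=O(1/n)$.

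By (2), $R_n\le t_n+o_P(n^{-1/d})$. Let $\varepsilon\to0$ and use Lemma 4(b). ∎

### E.4 Proof of Theorem 5(b)

For a smooth function $\psi$, define the field
$$f_\psi=\big((\partial_2-x_2)\psi,\ -(\partial_1-x_1)\psi,\ 0,\dots,0\big).$$
The operators $\partial_1-x_1$ and $\partial_2-x_2$ commute, and $s_0=-x+\nabla U$. Hence
$$\mathcal L\psi:=\mathcal A_0f_\psi=\partial_1U\,(\partial_2-x_2)\psi-\partial_2U\,(\partial_1-x_1)\psi.\tag{11}$$
This is a first-order operator whose coefficients vanish outside $\operatorname{supp}U$.

*Step 1: a function that detects the sample.* Since $U$ is nonzero and compactly supported, $|\partial_1U|\ge c$ on some cube $x_0+[0,\alpha]^d$. Let $N=\lfloor n^{1/d}\rfloor$. With $\phi$ and $z$ as in Appendix D.3, put $\psi_z=N^{-2}\phi(N(x-x_0)/\alpha-z)$.

Let $v_z$ be the value of $(-\partial_2U,\partial_1U,0,\dots,0)$ at the center of the $z$-th cell. On that cell,
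$$\mathcal L\psi_z=(\alpha N)^{-1}\,v_z\cdot(\nabla\phi)(N(x-x_0)/\alpha-z)+O(N^{-2}).$$
The quadratic form $v\mapsto\int(v\cdot\nabla\phi)^2$ is positive definite, and $P\mathcal L\psi_z=0$ by Stein's identity. Thus Lemma 6 applies to $u_z=\mathcal L\psi_z$. Set $\psi_*=\sum_z\operatorname{sign}(P_nu_z)\psi_z$ and $h=\mathcal L\psi_*$. Then
$$\|\psi_*\|_{C^2}\le C,\qquad\operatorname{Lip}h\le C,\qquad P_nh\ge c_1n^{-1/d}\ \text{ w.h.p.}$$

*Step 2: approximation in $\mathcal H$.* Apply (F5) to $\psi_*e^{|x|^2/2}$ on a cube containing $\operatorname{supp}U$ and $[-1,1]^d$. This gives a polynomial $\Pi$ of degree at most $D$. Put $\psi=\Pi e^{-|x|^2/2}$. By (11), $|\mathcal L\psi-h|\le C/D$ on all of $\mathbb R^d$.

The polynomial $\Pi$ is bounded by $C$ on $[-1,1]^d$. Expanding it in Chebyshev polynomials shows that its monomial coefficients have absolute sum at most $C^D$. Each component of $f_\psi$ is therefore $e^{-|x|^2/2}$ times a polynomial of degree at most $D+1$ with the same property. The functions $x^{\mathbf j}e^{-|x|^2/2}/\sqrt{\mathbf j!}$ are orthonormal in the RBF space [21]. Hence, for large $D$,
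$$\|f_\psi\|_{\mathcal H}\le C^D\sqrt{(D+1)!}\le D^D.$$

*Step 3: conclusion.* Combining the two steps, w.h.p.
$$c_1n^{-1/d}\le(P_n-\hat G)h+\hat Gh\le C\mathcal W(P_n,\hat G)+C/D+D^D\mathcal S(\hat G,P)^{1/2}.$$
Take $D=\lceil C_1n^{1/d}\rceil$, with $C_1$ so large that $C/D\le c_1n^{-1/d}/2$. If the constant in the theorem is large enough, then $\lambda_2\ge nD^{2D}$. By (4), the last term is then $O_P(n^{-1/2})$, which is $o_P(n^{-1/d})$. Hence $\mathcal W(P_n,\hat G)\ge cn^{-1/d}$ w.h.p. ∎
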